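# A RANDOMIZED SINGLE SOURCE ALGORITHM FOR NONNEGATIVE REAL ARC WEIGHTS WITH EXPECTED TIME $O((\alpha+n\log^{6/7}n)\log\log n)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm is presented for the single source shortest path problem on directed networks with $n$ nodes, $\alpha$ arcs, and arbitrary nonnegative real weights. It only adds and compares weights, is always correct, and runs in expected time $O((\alpha+n\log^{6/7}n)\log\log n)$, regardless of the sizes of the weights. It is therefore within a factor $O(\log\log n)$ of linear whenever $\alpha\ge n\log^{6/7}n$. Dijkstra's algorithm with Fibonacci heaps gives this guarantee only when $\alpha=\Omega(n\log n/\log\log n)$.

# PART I: BASIC IDEAS AND OVERVIEW

## 1. Introduction

How sparse may a network be before finding shortest paths costs appreciably more than reading the arcs? Johnson [Joh73, Corollary 9.11] solved the single source problem with nonnegative weights in time $O(\alpha+n^{1+1/k})$, which is linear for $\alpha\ge n^{1+1/k}$. His bounds for the general single source and all pairs problems are built on this one. Fibonacci heaps lowered the threshold to $\alpha\ge n\log n$ [F&T87].

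Recent algorithms beat $n\log n$ on sparser networks, but they spend a power of $\log n$ per arc. We show that $O(\log\log n)$ per arc suffices at densities below the Fibonacci heap threshold by a power of $\log n$.

### 1.1 Summary of Main Results

1. The single source problem on a directed network with nonnegative real weights can be solved, with zero error, in expected time
$$O\big((\alpha+n\log^{6/7}n)\log\log n\big)$$
using adds and compares (Theorem 12.1). For $\alpha=n\log^\gamma n$ with $6/7\le\gamma<1$, this is optimum to within a factor $O(\log\log n)$.

2. Suppose negative arcs are allowed, no cycle is negative, and shortest paths need at most $h$ negative arcs. With subtraction allowed, the same bound holds multiplied by $h+1$ (Corollary 12.2).

The algorithm is randomized and its interest is asymptotic. It does not improve the known bounds for very sparse networks or for $\alpha\ge n\log n/\log\log n$. Nor does it improve the all pairs bound, where $O(n^2+n\alpha)$ is already known [KKM26].

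### 1.2 Organization

Sections 2 and 3 give definitions and earlier work. Part II develops the algorithm and proves it correct. Part III bounds its running time. Part IV lists the references.

## 2. Preliminaries

### 2.1 Networks and Keys

Arc $(u,v)$ has weight $w(u,v)$, the source is $s$, and $\mu(v)$ is the weight of a shortest path from $s$ to $v$. There are no loops or parallel arcs. We use a random access computer with random bits and $O(\log n)$-bit integers, on which weights may be added and compared in unit time. Logarithms are base 2, and $n$ is assumed large.

If $\alpha\ge n\log n$, Fibonacci heaps already give time $O(\alpha)$. Otherwise we replace each node of large outdegree by a chain of copies joined by zero arcs. This adds $O(\alpha/\log n)=O(n)$ nodes and arcs. So we assume that all outdegrees are at most $\Delta=\lceil\log n\rceil+1$.

Number the nodes, and replace $w(u,v)$ by the triple $(w(u,v),1,v-u)$. Triples are added componentwise and ordered lexicographically. A path that is shortest for the new weights is shortest for the old. All weights are now positive, and paths from $s$ to different nodes have different weights. With $\iota=(0,0,1)$, no triple lies strictly between $x$ and $x+\iota$.

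### 2.2 Parameters and Tools

Put
$$J=\lceil\log\Delta\rceil,\qquad K=\lceil(J^{-2}\log n)^{1/7}\rceil,\qquad t=K^4,\qquad L=\lceil \log n/(2t)\rceil,$$
$$Q_i=2^{2(i+1)t},\qquad M_i=Q_i/2^t\qquad(0\le i\le L).$$
Then $J\le K$ and $Q_L>n$. Also, $2^t$ exceeds every fixed power of $\log n$.

(2.1) LEMMA. (Sandlund and Zhang [S&Z22].) *There is a comparison-based heap supporting insertion, decrease of a key, and finding the minimum in amortized constant time. It removes the $k$ smallest of its $q$ items in amortized time $O(k+k\log(q/k))$.* □

(2.2) LEMMA. *A tree with $q\ge3$ arcs can be divided in linear time into two arc-disjoint subtrees, each with at least $q/3$ arcs.*

*Proof:* At a centroid every branch has at most $(q+1)/2$ arcs. If some branch has at least $q/3$ arcs, take it as one subtree. Otherwise collect branches until their total first reaches $q/3$. □

## 3. Single Source Algorithms: Some History

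Dijkstra's algorithm [Dij59] sorts the nodes by $\mu$, and so cannot improve on $O(\alpha+n\log n)$ with comparisons. Duan, Mao, Mao, Shu, and Yin [DMMSY25] avoided the sorting and obtained $O(\alpha\log^{2/3}n)$ for directed networks. Duan, Mao, Shu, and Yin [DMSY26] improved this to
$$O\big(n+\alpha\sqrt{\log n}+\sqrt{\alpha n\log n\log\log n}\big).$$
Grishin and Zabokritskiy [G&Z26] give further deterministic improvements at sparse and intermediate densities. Better bounds are known for integer weights [Tho04] and for undirected networks [G&H26]. With negative real weights allowed, time $\alpha^{1+o(1)}$ is possible [HLLZ26].

For directed networks with arbitrary nonnegative real weights, we know of no earlier bound within a factor $(\log n)^{o(1)}$ of linear at any density $n\le\alpha\le n\log^{1-\epsilon}n$.

Our framework comes from [DMMSY25] and [DMSY26]. Recursive calls work below a bound, may stop early, and receive batches from a queue. Nodes are gathered by local searches into trees, and a whole tree is one queue item. Removing it costs $O(t)$, which is charged to the nodes of the tree or to a tree arc whose ends fall in different calls.

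In that framework, an arc can cause expensive work in three ways. We deal with each in turn.

* It may improve the label of a node with few successors in range. We absorb the improvement in constant time by comparing it with a stored radius (Section 5).
* It may bring a node into a call that stops before reaching that node. We hold such arcs back in short sorted blocks (Section 4).
* It may be a tree arc whose ends are separated. We let only a few arcs become tree arcs, and give every other arc a substitute (Sections 5 and 10).

Radii of small balls were used in [Spe97] and [BGST16], and lazy evaluation around random centers in [DMSY23]. Tree partitions go back to [Fre85]. The blocks resemble the grouping in soft heaps [Cha00], and the random ranks resemble those of [Coh97].

# PART II: THE ALGORITHM

## 4. Entries, Calls, and Blocks

The algorithm has a nondecreasing *clock* $\tau$, initially 0. A node $v$ is *past* if $\mu(v)<\tau$. Whenever the algorithm learns that a node is past, it *flags* the node.

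An *entry* $(v,x)$ consists of a node $v$ and a *key* $x$, the weight of some path from $s$ to $v$. The first entry is $(s,0)$.

To *settle* a past node $u$, we record $\mu(u)$, flag $u$, and examine each arc $(u,v)$. We create the entry $(v,x)$ with $x=\mu(u)+w(u,v)$ if $x\ge\tau$ and $x$ is smaller than every key previously created for $v$. Each node is settled at most once. Hence there are at most $\alpha+1$ entries, and their keys are distinct. Entries are moved or discarded, never copied.

A *call* $X$ has a level between 0 and $L$, a bound $B(X)$, and an *inbox* of entries. A call of positive level also has a *queue*, kept as in Lemma 2.1, and makes child calls one level lower. The active calls form a chain with nonincreasing bounds.

Let $a(X)$ and $e(X)$ be the clock values when $X$ begins and ends, and put
$$U(X)=\{v: a(X)\le\mu(v)<e(X)\}.$$
These sets are disjoint for calls of the same level. A call either *completes*, with $e(X)=B(X)$, or *aborts*.

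New entries ordinarily go on an *output list*. To *flush* this list, we proceed as follows.

* Cut it into *runs* of $\Delta^2$ entries, the last possibly shorter, and sort each run.
* Cut each run into *blocks* of $\Delta$ consecutive entries, the last possibly shorter. The key of a block is its smallest key.
* Insert each block into the queue of the deepest active call whose bound exceeds the block's key.

To *open* a block, we put each of its entries into the inbox of the deepest active call whose bound exceeds the entry's key. In both cases the call is found by binary search.

## 5. Balls

### 5.1 Owned Arcs and Hints

Each node receives an independent random *rank* in $\{0,\dots,J\}$, with $\Pr[\text{rank}\ge j]=2^{-j}$. A node of rank at least $j_0=\lceil\log K\rceil$ is a *center*.

Each arc has a count, initially zero. An arc is *owned* once its count reaches $KJ$. Counts persist throughout the execution.

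For $j_0\le j\le J$, let $f_j(u)$ be the lightest arc leaving $u$ whose head is not past and has rank at least $j$, if such an arc exists. When $u$ *refuses* an unowned arc, two things happen.

* The lightest owned arc among the $f_j(u)$ is chosen as the *hint*. If none is owned, the hint is *missing*.
* The counts of the refused arc and of all the $f_j(u)$ are increased by one.

### 5.2 The Local Search

When a call $X$ of positive level first accepts an entry for a node $v$, that node becomes a *seed* of $X$. We then build its *ball*.

(5.1) PROCEDURE BALL($v$)

Run Dijkstra's algorithm from $v$, ignoring past nodes and adding nodes to the ball one at a time. Let $\delta_v(y)$ be the weight of the tree path from $v$ to $y$.

At each step the *candidate* is a node $y$ outside the ball, together with an arc $(u,y)$, minimizing the value $\delta_v(u)+w(u,y)$. The first candidate is $v$ itself, with value 0 and no arc.

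Before adding a candidate, stop at the first of the following rules that applies. Each rule defines a tree rooted at $v$, the *trace*.

(a) The arc $(u,y)$ is not owned. Then $u$ refuses it. The trace is the tree path to $u$ followed by the hint. The hint is omitted if it is missing or its head is already on that path.

(b) The node $y$ is *crowded*, meaning that it already lies in $K^2$ balls of $X$. The trace is the tree path to $y$, including the candidate arc if there is one.

(c) The ball has $K$ nodes. The trace is its whole tree together with the candidate arc, so it has $K$ arcs.

The *radius* $\theta(v)$ is the value of the candidate at which the search stops. If the candidates run out, then $\theta(v)=\infty$.

Every arc of a trace is owned, and no node of a trace is past when the ball is built. Dijkstra's algorithm also gives the following property.

(5.2) *If $u$ is in the ball, $y$ is not past when the ball is built, and $\delta_v(u)+w(u,y)<\theta(v)$, then $y$ is in the ball and $\delta_v(y)\le\delta_v(u)+w(u,y)$.*

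### 5.3 Held Labels

A seed $v$ of $X$ may keep one entry as its *held label*. Write $h(v)$ for the key of this entry, or $\infty$ if there is none. We always maintain
$$h(v)+\theta(v)\ge B(X). \tag{5.3}$$
Held labels are not queued and are not propagated.

For a settled node $y$, define $\mathrm{val}(y)=\mu(y)$. Otherwise let $\mathrm{val}(y)$ be the least value of $h(v)+\delta_v(y)$ over all balls of active calls that contain $y$, or $\infty$ if there are none.

Clearly $\mathrm{val}(y)\ge\mu(y)$. Section 8 shows that equality holds for past nodes. We therefore test whether $y$ is past by checking its flag and then checking whether $\mathrm{val}(y)<\tau$.

(5.4) LEMMA. *A test takes time $O(K^2)$. Each ball takes time $O(K^3)$, apart from a total of $O(\alpha J+nK^2)$ over the whole execution.*

*Proof:* Each node $y$ has a stack of records, one for each active call in whose balls it lies. The record for $X$ lists those balls, of which there are at most $K^2$. It also stores the minimum of $h(v)+\delta_v(y)$ over the balls of proper ancestors of $X$.

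Only the deepest active call changes its held labels, so this stored minimum stays valid while $X$ is active. Thus $\mathrm{val}(y)$ can be computed, or a new record made, from the top record in time $O(K^2)$.

For each node we keep a list of its outgoing arcs sorted by weight, and a sorted sublist for each rank threshold. Preparing these costs $O(\alpha J)$. An arc found to have a past head is deleted from the list being scanned. The deletions, together with the tests that newly flag a node, cost $O(\alpha J+nK^2)$ in all.

A search keeps one cursor for each node of its ball. Each cursor skips at most $K$ arcs leading into the ball. The search finds at most $2K+1$ distinct nodes to be not past, and it remembers these answers. A refusal needs $O(J)$ further tests. The remaining cost is therefore $O(K^3)$. □

## 6. Groups

When an entry for $v$ cannot satisfy (5.3), the seed $v$ is *released*. From then on it may have a *queued label*. Any held label that it already has stays in place.

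Each call maintains a forest, with directions ignored, whose arcs are partitioned into subtrees called *groups*. A group may consist of a single node. Each forest node has one *home* among the groups that contain it.

The key of a group is the least queued label among the nodes at home there. A group is in the queue exactly when it has such a label.

To *attach* a trace with root $v$, there are two cases.

* If the trace is disjoint from the forest, it becomes a new group.
* Otherwise choose a path in the trace from $v$ to a forest node $y$, containing no other forest node. Add this path to the home of $y$.

New nodes have their home in the group that receives them. If a group now has more than $3K$ arcs, we split it by Lemma 2.2 and distribute its homes between the two parts. The part with the least label inherits the queue item, and the other part is inserted if it has a label.

All this takes time $O(K)$. Every group has at most $3K$ arcs. A group with fewer than $K$ arcs has never been split, so it is an entire tree of the forest.

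(6.1) PROCEDURE DELIVER($v,x$), in call $X$

(1) [Screen] If $v$ is flagged, discard the entry and stop. If $v$ is not yet a seed, test it. If it is past, discard the entry and stop; otherwise make it a seed and execute BALL($v$).

(2) [Hold] If $v$ is not released and $x+\theta(v)\ge B(X)$, keep the smaller of this entry and the present held label as the held label, and stop.

(3) [Release] If $v$ is not released, release it and attach its trace.

(4) [Queue] Keep the smaller of this entry and the present queued label as the queued label. Update the key of the home of $v$.

Apart from making a seed, releasing it, or flagging a node, a delivery takes amortized constant time. Since release requires $x+\theta(v)<B(X)$, we have the following.

(6.2) *Every node $y$ of a trace attached in $X$ satisfies $\mu(y)\ge a(X)$. Except possibly for the head of the hint, it also satisfies $\mu(y)<B(X)$. If the search ended with the refusal of $(u,y)$, then $\mu(u)+w(u,y)<B(X)$.*

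## 7. The Recursive Algorithm

Execution begins with a call of level $L$ and bound $\infty$ whose inbox contains $(s,0)$.

(7.1) ALGORITHM R: A Call $X$ of Level $i\ge1$

(1) [Deliver] Deliver every entry in the inbox.

(2) [Check] If the queue is empty, set $\tau:=B(X)$ and go to (5); the call completes. Otherwise, if at least $Q_i$ nodes have been settled since $X$ began, go to (5); the call aborts.

(3) [Pull] Remove the $M_{i-1}$ smallest items from the queue, or all of them if there are fewer. Let $B'$ be the least remaining key, or $B(X)$ if none remains. Activate a child with bound $B'$. Open each removed block. For each removed group:

* test its nodes that have queued labels, and discard the labels of those that are past;
* move the labels smaller than $B'$ to the child's inbox;
* reinsert the group if it still has a label.

(4) [Recur] Execute the child, flush the output list, and go to (1).

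(5) [Finish] Settle every unsettled past node $y$ in a ball of $X$, using $\mu(y)=\mathrm{val}(y)$. Move the held and queued labels of unflagged nodes to the parent's inbox. Move the remaining blocks to the parent's queue. Discard the rest of the structures of $X$.

(7.2) ALGORITHM R0: A Call $X$ of Level 0

(1) [Initialize] Put the inbox into a Fibonacci heap, keeping only the best entry for each unflagged node. Entries created during this call are treated in the same way if their keys are below $B(X)$. The others go on the output list.

(2) [Check] If the heap is empty, set $\tau:=B(X)$ and complete. Otherwise, if $Q_0$ nodes have been settled in this call, move the heap to the output list and abort.

(3) [Advance] Let $(v,x)$ be the least entry. Set $\tau:=x$ and remove the entry. If $v$ is past, flag it. Otherwise set $\tau:=x+\iota$ and settle $v$ with $\mu(v)=x$. Go to (2).

## 8. Correctness

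(8.1) LEMMA. *The following properties are invariant.*

(i) *The clock is at most every active bound. Every entry other than a held label has key at least $\tau$. If such an entry belongs to a call with an active child, its key is at least that child's bound.*

(ii) *Suppose $y$ is not past, and either $y=s$ or some predecessor of $y$ on a shortest path is settled. Then the entry $(y,\mu(y))$ exists.*

(iii) *Every past node $y$ has $\mathrm{val}(y)=\mu(y)$.*

*Proof:* Property (i) follows from the choice of $B'$ and from the rules for placing blocks and entries. A held label is returned to a parent only when its node is not past, so its key is at least $\tau$.

For (ii), the entry was created when the predecessor was settled, if not before. An entry is discarded only when its node is past or has a smaller entry. Neither can have happened here.

Property (iii) is preserved when a ball is discarded, since its past nodes are settled first. It is also preserved when a held label decreases. It remains to consider advances of the clock.

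Suppose the clock is set to $\tau'$, either at a completion or at the beginning of Step (3) of R0. By (i), every entry other than a held label has key at least $\tau'$, and $\tau'$ is at most every active bound.

Assume that some $y$ has $\mu(y)<\tau'$ and $\mathrm{val}(y)\ne\mu(y)$. Choose such a $y$ with $\mu(y)$ least. By (iii), $y$ was not past before the advance.

If the hypothesis of (ii) holds for $y$, then $(y,\mu(y))$ must be a held label. A seed with a held label lies in its own ball, so $\mathrm{val}(y)=\mu(y)$, a contradiction.

Otherwise $y$ has an unsettled predecessor $z$ on a shortest path. By the choice of $y$, some ball of an active call $X$ gives $h(v)+\delta_v(z)=\mu(z)$. Then
$$h(v)+\delta_v(z)+w(z,y)=\mu(y)<B(X)\le h(v)+\theta(v).$$
By (5.2), this ball also gives $\mathrm{val}(y)=\mu(y)$, again a contradiction.

Finally, consider the advance from $x$ to $x+\iota$ in R0. Here $v$ is not past and has a path of weight $x$, so $\mu(v)=x$. It is the only node that becomes past, and it is settled. □

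The first call cannot abort, because $Q_L>n$. When it completes, every reachable node is past. By (iii), each such node is settled correctly by the end of Step (5). Termination follows from the count of calls in the next section.

# PART III: RUNNING TIME

## 9. Calls, Blocks, and Seeds

The removal of one item in Step (3) of Algorithm R is a *pull* into the child. A call of level $i$ begins with $O(\Delta M_i)$ entries.

(9.1) LEMMA.

(i) *The number of aborted calls, and the number of pulls into them, are $O(Ln/2^t)$.*

(ii) *There are $O(n/\log^2n)$ calls.*

(iii) *There are $O(\alpha+n)$ placements on the output list, $O(n/\log n)$ runs, and $O((\alpha+n)/\log n)$ blocks.*

(iv) *The heap work is amortized $O(t)$ for each pull, and for each removal of a minimum in R0.*

*Proof:* (i) An aborted call of level $i$ settles at least $Q_i=2^tM_i$ nodes. The calls of one level settle at most $n$ nodes together.

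(ii) After a pull into a child that completes, the key of the pulled item is below $\tau$. That key is never again the key of a queue item. Thus each entry supplies the key of at most one such pull per level. It follows that at most $L(\alpha+1)/2^t$ completed children receive a full batch.

A child with a short batch has the same bound as its parent. If it completes, the parent completes at its next check. So each call has at most one completed child with a short batch, and such children form chains of length at most $L$. The number of calls is therefore $O(L+L^2(n+\alpha)/2^t)$.

(iii) An entry is placed on the output list again only if it was an initial entry of an aborted call of level 0. By (i), this happens $o(n)$ times. Each flush makes at most one short run, and each run has at most one short block. The bounds follow from (ii) and $\alpha\le n\Delta$.

(iv) We show by induction that a call of level $i$ settles at most $Q_i\log^2n$ nodes. This is clear for $i=0$.

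For $i\ge1$, the children settle at most $Q_i+Q_{i-1}\log^2n\le2Q_i$ nodes. Hence the call handles $O(\Delta Q_i)$ distinct entries before Step (5). That step settles at most $K$ nodes per seed, which completes the induction.

Each heap of a call of level $i$ therefore has $O(\Delta Q_i)$ items. Since $M_{i-1}=Q_i/2^{3t}$, Lemma 2.1 gives the bound for pulls. For R0, we have $\log(\Delta Q_0)=O(t)$. □

(9.2) LEMMA. *The total number $S$ of seeds, summed over all calls, is $O(nL)$.*

*Proof:* The seeds of $X$ that lie in $U(X)$ contribute at most $n$ per level.

Any other seed has $\mu(v)\ge e(X)$. In that case $X$ aborts, and it has received an entry for $v$ with key at least $e(X)$. This entry is either an initial entry of $X$, or comes from a block opened by $X$ or a descendant. By Lemma 9.1(i), initial entries of aborted calls contribute $o(n)$.

Every queue begins empty, so a block of the second kind belongs to a run made during $X$. In each run, at most one block contains keys on both sides of $e(X)$. Each run is made during at most $L$ calls. These blocks therefore contribute
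$$O(L\cdot\Delta\cdot n/\log n)=O(nL).$$

The remaining blocks have all their keys at least $e(X)$. Such a block was pulled into a descendant $Y$ with $B(Y)>e(X)\ge e(Y)$, so $Y$ aborted. These blocks contribute $O(L\cdot\Delta\cdot Ln/2^t)=o(n)$. □

(9.3) COROLLARY. *The number of arcs that ever become owned is $O(nL/K)$. So is the number of crowded nodes, summed over all calls.*

*Proof:* Each seed causes at most one refusal, and each refusal raises $O(J)$ counts. Ownership requires a count of $KJ$. Also, each ball has at most $K$ nodes, while a crowded node lies in $K^2$ balls. □

## 10. Refusals

An arc $(u,y)$ is *passable in $X$* if $\mu(u)+w(u,y)<B(X)$. A refusal by $u$ in $X$ is *bad* if all of the following hold:

* $u\in U(X)$;
* the refused arc is passable in $X$;
* the hint is missing or is not passable in $X$.

(10.1) LEMMA. *The expected number of bad refusals is $O(nK^2J^2)$.*

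*Proof:* Fix $u$. The calls $X$ with $u\in U(X)$ are nested. Once one of them ends, $u$ is past and refuses nothing more. So each bad refusal by $u$ occurs in the same call as the preceding one, or in a descendant of it. In particular, an arc that is passable at a later bad refusal was passable at every earlier one.

Give a bad refusal type $j$ if $j$ is the largest index for which $f_j(u)$ exists and is passable. Give it type $*$ if there is no such index.

In a refusal of type $j$, the arc $f_j(u)$ is unowned, since otherwise the hint would be passable. The refusal raises its count. In a refusal of type $*$, the count of the unowned refused arc is raised.

For a clock value $\tau$, let $A_\tau$ be the list of arcs leaving $u$ whose heads are not past, in order of weight. There are at most $\Delta+1$ different lists $A_\tau$. They depend only on the network, and not on the ranks. Define:

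* $g_*$ as the maximum, over these lists, of the number of arcs preceding the first arc whose head is a center;
* $g_j$ as the maximum number of arcs with head of rank at least $j$ that precede the first arc with head of rank at least $j+1$.

If the first such arc does not exist, we count to the end of the list.

Consider the first bad refusal of type $j$, at clock value $\tau$. No passable arc of $A_\tau$ has a head of rank at least $j+1$. Hence at most $g_j$ passable arcs of $A_\tau$ have heads of rank at least $j$.

This refusal and every later one of type $j$ raises the count of one of these arcs while that arc is unowned. So there are at most $KJg_j$ refusals of type $j$. In the same way, there are at most $KJg_*$ of type $*$.

The heads of the arcs leaving $u$ are distinct and have independent ranks. For $j<J$ and integers $q\ge0$, a union bound over the lists gives
$$\Pr[g_j\ge q]\le(\Delta+1)2^{-q},\qquad \Pr[g_*\ge q]\le(\Delta+1)\Big(1-\frac1{2K}\Big)^q.$$
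Thus $E[g_j]=O(J)$ and $E[g_*]=O(KJ)$. Also $E[g_J]\le\Delta2^{-J}\le1$.

The expected number of bad refusals by $u$ is therefore $KJ\cdot O(KJ+J^2)=O(K^2J^2)$. □

## 11. Pulls of Groups

The *trigger* of a pull of a group is the queued label that supplies its key. The pull is *late* if the trigger's node was already past when that entry was last delivered to the call.

(11.1) LEMMA. *There are at most $n$ late pulls.*

*Proof:* A late pull triggered by $v$ flags $v$ and discards its queued label. So $v$ triggers no second late pull in the same call.

Suppose $v$ triggers late pulls in two different calls. It was not past when it became a seed of either. So both calls were active when it became past, and one is an ancestor of the other.

The ancestor's late delivery comes after the descendant has ended. By then the descendant's late pull has flagged $v$, so the entry would have been discarded. This is a contradiction. □

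A pull of a group is *ordinary* if it is not late and the child completes.

(11.2) LEMMA. *For an ordinary pull in $X$, the trigger's node lies in $U(X')$ for some child $X'$ of $X$. Call $X'$ the class of the pull. Then:*

(i) *$B(X')\le e(X)$.*

(ii) *For a fixed class and a fixed forest arc, at most two ordinary pulls remove a group containing that arc. The same bound holds for a fixed class and a fixed group that has not yet been split.*

*Proof:* Let $(v,x)$ be the trigger, and let the pull be into $X''$. The node $v$ was not past at delivery, and $\mu(v)\le x<B(X'')=e(X'')$. So $v\in U(X')$ for a child $X'$ that begins after the delivery and no later than $X''$.

If $X'=X''$, then (i) is immediate. Otherwise the label remained in $X$ when $X'$ began. Hence
$$B(X')\le x<e(X'')\le e(X).$$

For (ii), at most one of the pulls in question is into $X'$ itself. Any other occurs after $X'$ has ended, and it discards all the group's queued labels for nodes of $U(X')$.

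Thereafter the group changes only by splitting and by gaining nodes that are new to the forest. It can acquire another label for a node of $U(X')$ only through a late delivery. So no further pull of this class is ordinary. □

(11.3) LEMMA. *The expected number of ordinary pulls is $O(nL/K+nK^2J^2)$.*

*Proof:* Consider an ordinary pull of a group $G$ in $X$, with class $X'$.

*Case 1: all nodes of $G$ lie in $U(X')$, and $G$ has at least $K$ arcs.* The forest of $X$ has at most $|U(X)|$ arcs with both ends in $U(X)$. Such an arc determines the class, so by Lemma 11.2(ii) it takes part in at most two pulls of this case. There are at most $2|U(X)|/K$ such pulls in $X$, and $O(nL/K)$ altogether.

*Case 2: all nodes of $G$ lie in $U(X')$, and $G$ has fewer than $K$ arcs.* Then $G$ has not been split, and it contains an entire trace produced by rule (a) or (b). Groups of this kind are node-disjoint, and each has at most two pulls of this case. One of three things holds.

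* $G$ contains a crowded node. Corollary 9.3 gives $O(nL/K)$ such groups.
* $G$ contains a center lying in $U(X)$. The expected number of such groups is at most $nL/K$.
* Its trace ended in a refusal with a missing hint. By (6.2) that refusal is bad, and Lemma 10.1 applies.

*Case 3: some node of $G$ lies outside $U(X')$.* Since $G$ is connected, some arc of $G$ has exactly one end $z$ in $U(X')$. Charge the pull to this arc, the end $z$, and the call $X$. Each such triple is charged at most twice.

Say that the arc is *sound in $X$* if both its ends have $\mu<B(X)$. By (6.2), an unsound arc is a hint $(u,c)$ with $\mu(c)\ge B(X)$. Then $z=u$, the hint is not passable, and the refusal that chose it is bad. Lemma 10.1 bounds these charges.

It remains to count sound charges. Fix an arc and an end $z$, and let $z'$ be the other end. Every call in which this pair is charged has $z\in U(X)$, so these calls are nested.

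Suppose there are sound charges in three of them, $X_1,X_2,X_3$, listed from the deepest upward. Let $X_2'$ and $X_3'$ be the classes of the latter two charges. Then $X_1$ is $X_2'$ or a descendant of it, and $X_2$ is $X_3'$ or a descendant of it. By (6.2), soundness in $X_1$, and Lemma 11.2(i),
$$a(X_2)\le a(X_1)\le\mu(z')<B(X_1)\le B(X_2')\le e(X_2).$$
Hence $z'\in U(X_2)\subseteq U(X_3')$. This contradicts the charge in $X_3$, which requires that only one end lie in $U(X_3')$.

So each arc receives $O(1)$ sound charges. Every forest arc is owned, and Corollary 9.3 gives $O(nL/K)$ such charges in all. □

## 12. Single Source Results Summarized

(12.1) THEOREM. *On any directed network with nonnegative real weights, Algorithm R solves the single source problem, using only adds and compares on weights. It is always correct, and its expected running time is*
$$O\big((\alpha+n\log^{6/7}n)\log\log n\big).$$

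*Proof:* Correctness was shown in Section 8. The status of each node at each level is kept in a table of size $O(nL)$. The costs are as follows.

* Preparing the arc lists, deleting from them, sorting runs, and opening blocks cost $O((\alpha+n)\log\log n)$.
* A block is pulled once and moves to a parent at most $L$ times. By Lemma 9.1, this costs $O(\alpha+n)$ in all.
* Building, releasing, and finishing a seed cost $O(K^3)$. By Lemma 9.2, the total is $O(nLK^3)$.
* Each removal of a minimum in R0 flags a new node. These removals, and all tests that newly flag a node, cost $O(nt)$.
* A pull of a group costs $O(t+K^3)=O(t)$, including the tests and the delivery of its labels. By Lemmas 9.1(i), 11.1, and 11.3, the expected total is $O(tnL/K+tnK^2J^2)$.
* Every other delivery or heap update takes amortized constant time. It is charged to the creation of an entry, the opening of a block, or the return of a seed's label.

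Since $t=K^4$ and $Lt=O(\log n)$, the sum is
$$O\Big((\alpha+n)\log\log n+\frac{n\log n}{K}+nK^6J^2\Big).$$
By the choice of $K$, each of the last two terms is $O(n\log^{6/7}n\,(\log\log n)^{2/7})$.

To obtain a shortest path tree, choose for each reachable $v\ne s$ an arc with $\mu(u)+w(u,v)=\mu(v)$. The modified weights are positive, so these arcs form no cycle. □

Johnson's partition of the arcs by sign [Joh73, Section 11; see also D&I17] carries the result over to networks with few negative arcs on their shortest paths.

(12.2) COROLLARY. *Suppose a network has no negative cycle, and every reachable node has a shortest path with at most $h$ negative arcs. With subtraction also allowed, the single source problem can be solved in expected time $O((h+1)(\alpha+n\log^{6/7}n)\log\log n)$, without knowing $h$.*

*Proof:* Begin with $d(s)=0$ and all other labels infinite. In each round, let $d_0$ be the least label. Join a new source to each node $v$ with a finite label by an arc of weight $d(v)-d_0$. Apply Theorem 12.1 to these arcs and the nonnegative arcs, and add $d_0$ to the results to obtain the new labels. Then relax every negative arc once.

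After $j$ rounds, the label of every node having a shortest path with fewer than $j$ negative arcs is correct. Stop when a round changes no label. At that point every arc satisfies $d(v)\le d(u)+w(u,v)$, so all labels are correct. This happens within $h+2$ rounds. □

# PART IV
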